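# The Rank Threshold for Marginal Inference in Low-Rank Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank-$k$ relaxation of a binary pairwise Markov random field replaces each of its $n$ variables by a unit vector in $\mathbb R^k$. MAP inference in the relaxed model becomes tractable at rank $\sqrt{2n}$. We show that marginal inference needs nearly linear rank. Let $\beta$ be the width of the spectrum of the weight matrix, normalized so that $\beta<1$ is the known tractable regime. For every fixed $\beta>1$ and $\alpha<1$, it is NP-hard to approximate the log-partition function within an additive $c(\beta)n$ at every rank between a large constant and $n^\alpha$. Under the randomized exponential time hypothesis, polynomial time remains impossible up to rank $n/\log^{1+\epsilon}n$. Conversely, for $k\le n$ we give a randomized algorithm that computes the log-partition function and all pair correlations to inverse polynomial accuracy in time $n^{\mathrm{poly}(n/k,\,\log(2+\beta))}$. This is polynomial for every fixed $\beta$ when $k=\Omega(n)$.

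## 1 Introduction

Low-rank relaxations trade the exactness of a discrete model for tractability. Frostig, Wang, Liang and Manning [1] studied this trade for maximum *a posteriori* (MAP) inference in binary pairwise Markov random fields (MRFs). Their rank-$k$ problem maximizes $\operatorname{tr}(X^\top AX)$ over $n\times k$ matrices with unit rows. It is the discrete problem at $k=1$, and it coincides with the semidefinite program (SDP) once $k\ge\sqrt{2n}$ [2, 3]. They closed by asking whether low-rank relaxations can also serve marginal inference.

The direct way to pursue this question is to exponentiate the rank-$k$ objective, which gives the $O(k)$ spin model of statistical physics. We ask how large $k$ must be before the partition function and correlations of this model can be computed for arbitrary weights. The rank bound for MAP suggests an answer near $\sqrt n$. The only guarantee we know at low temperature, log-concavity of the Gram matrix, needs $k>n$. We show that the threshold is linear, up to a factor $\log^{1+\epsilon}n$ and under the randomized exponential time hypothesis (ETH).

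The first part of the paper gives the lower bound. Thermal fluctuations favor collinear configurations, although the objective has no such preference. With $O(k)$ variables, this effect creates one binary variable, and $n/k$ binary variables can then encode MAX-CUT. The construction works at every spectral width $\beta>1$, for $k$ above a constant depending on $\beta$. It therefore meets the high-temperature condition $\beta<1$ of Bauerschmidt and Bodineau [4].

The second part shows that a rank-$k$ model has only $\mathrm{poly}(n/k,\log(2+\beta))$ directions in which such choices can arise. We find these directions and enumerate their Gram matrix. What remains is an oscillatory integral in $n$ dimensions. We evaluate it by computing logarithmically many log-concave integrals and continuing their logarithms to a complex parameter.

| Rank | MAP | Marginal inference at fixed $\beta>1$ |
|---|---|---|
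| $k_0\le k\le n^\alpha$, $\alpha<1$ | polynomial once $k\ge\sqrt{2n}$ | NP-hard (Theorem 3.1) |
| $k_0\le k\le n/\log^{1+\epsilon}n$ | polynomial once $k\ge\sqrt{2n}$ | not polynomial under randomized ETH (Theorem 3.1) |
| $\Omega(n)\le k\le n$ | polynomial | polynomial (Theorem 4.1) |
| $k>n$ | polynomial | polynomial (log-concavity) |

Table 1: The complexity of inference in the rank-$k$ model.

## 2 Setup and background

**Notation** Symmetric $n\times n$ matrices form the space $\mathbb S_n$. We use $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|$ for the operator, Frobenius and Euclidean norms, and $g$ for a standard Gaussian vector. Constants $C,c>0$ may change from line to line. They may depend on $\beta$ in Section 3 and on the accuracy exponent $a$ in Section 4.

**Definition 2.1.** *For $A\in\mathbb S_n$, the* rank-$k$ partition function *is*
$$Z_k(A)=\mathbb E\exp\left(\tfrac k2\operatorname{tr}(X^\top AX)\right),\tag{1}$$
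*where the rows $X_i$ are independent uniform unit vectors in $\mathbb R^k$. The* rank-$k$ model *reweights $X$ by this exponential. Its* pair correlations *are the means of $X_i\cdot X_j$. The* width *of $A$ is $\beta=\lambda_{\max}(A)-\lambda_{\min}(A)$.*

The width plays the role of inverse temperature. Adding a multiple of $I$ to $A$ changes $Z_k$ by a known factor.

Two regimes reduce to log-concave integration, which takes randomized polynomial time [5]. If $\beta<1$, the Hubbard–Stratonovich integrand is log-concave [4]. If $k>n$, the Gram matrix $S=XX^\top$ has density proportional to $\det(S)^{(k-n-1)/2}e^{k\langle A,S\rangle/2}$ on a convex set (see [6]).

At any rank, a first approximation is the regularized SDP
$$\Phi(A)=\max\{\langle A,S\rangle+\log\det S:\ S\succ0,\ \operatorname{diag}S=\mathbf 1\}.$$
Its maximizer has the form $\Sigma=(\Lambda-A)^{-1}$ with $\Lambda$ diagonal. Let $G\in\mathbb R^{n\times k}$ have independent $N(0,\Sigma)$ columns, and put $W=GG^\top/k$. Let $p$ be the density of $\operatorname{diag}W$, and let $c_k$ be the density of $\chi^2_k/k$ at $1$. Standard Gaussian rows conditioned on their lengths are uniform on spheres, so a change of measure gives
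$$Z_k(A)=c_k^{-n}\,e^{k\Phi(A)/2}\,p(\mathbf 1).\tag{2}$$

**Proposition 2.2.** *For $k\ge3$, $\ |\log Z_k(A)-k\Phi(A)/2|\le C(1+\beta)n$.*

At fixed width, convex optimization thus achieves additive error $O(n)$. All remaining difficulty lies in $p(\mathbf 1)$. Proofs of this and later statements are in Appendix A.

## 3 Understanding the obstruction below linear rank

Our lower bound shows that the error in Proposition 2.2 cannot be reduced to $o(n)$.

**Theorem 3.1.** *For every $\beta>1$ there are $c>0$ and $k_0$ with the following property. Let $k(n)\ge k_0$ be computable in time $\mathrm{poly}(n)$. Consider estimating $\log Z_{k(n)}(A)$ within an additive $cn$, given a rational $A\in\mathbb S_n$ of width at most $\beta$.*

*(a) If $k(n)\le n^\alpha$ for a fixed $\alpha<1$ and all large $n$, this task is NP-hard.*

*(b) If $k(n)\le n/(\log n)^{1+\epsilon}$ for a fixed $\epsilon>0$ and all large $n$, it has no randomized polynomial-time algorithm, unless 3SAT has a randomized subexponential-time algorithm.*

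The same holds for computing pair correlations within $n^{-2}$. Indeed, $\log Z_k(A)$ is the integral over $s\in[0,1]$ of the increasing function $\frac k2\langle A,\mathbb E_{sA}XX^\top\rangle$.

### 3.1 Fluctuations create a binary variable

Fix rationals $\beta_0>1$ and $0<J<1$ with $\beta_0+J<\beta$, taking $J$ so small that
$$s_*=\beta_0^2\left(1-\frac1{2\beta_0}-\frac{\beta_0}{2(\beta_0^2-J^2)}\right)>0.$$
Our gadget consists of four uniform unit vectors in two fields $u,v\in\mathbb R^k$:
$$z(u,v)=\mathbb E\exp\left(k\left[u\cdot(x_1+x_2)+v\cdot(y_1+y_2)+\tfrac J2(x_1-x_2)\cdot(y_1-y_2)\right]\right).$$
The interaction involves only differences, so it acts only on fluctuations about the means. As a result, the angle between the fields enters at order one, and is absent at order $k$.

**Lemma 3.2.** *As $k\to\infty$, uniformly over bounded $s=|u|^2$ and $s'=|v|^2$,*
$$\log z(u,v)=kf_0(s,s')+f_1(s,s')-\tfrac12\log\left(1-b(s,s')\cos^2\angle(u,v)\right)+o(1).$$
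*Here $f_0$ is locally Lipschitz, $f_1$ and $b$ are continuous, and $0\le b<1$ with $b>0$ exactly when $ss'>0$. The function $f_0(s,s')-(s+s')/\beta_0$ has the unique maximizer $(s_*,s_*)$.*

Each gadget gives a constant reward for making $v$ parallel or antiparallel to $u$. Fixing the direction of $v$ costs entropy of order $k$, so $Ck$ gadgets are enough to force the choice.

### 3.2 Binary variables encode MAX-CUT

Let $\mathcal G$ be a graph of bounded degree on $\{1,\dots,N\}$. Create clouds of variables $0,1,\dots,N$, of sizes $n_0=2mN$ and $n_j=2m$ for $j\ge1$. For each $j\ge1$, form $m$ gadgets with $x_1,x_2$ in cloud $0$ and $y_1,y_2$ in cloud $j$. Every variable is used once. Let $A_J$ be the weight matrix of these interactions.

Let the columns of $V$ be the indicators of the clouds, and define
$$A_{\mathcal G}=A_J+V\left(\operatorname{diag}(n_j/\beta_0)+\frac{\kappa m}{k}\operatorname{Adj}(\mathcal G)\right)^{-1}V^\top.$$
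Here vertex $0$ is isolated and $\kappa\le1$ is a small positive rational. The two summands act on orthogonal subspaces. Their nonzero eigenvalues are $\pm J$ and $\beta_0(1+O(1/k))$, respectively, so the width is at most $\beta$ for large $k$. Write $A_\emptyset$ for the matrix of the graph with no edges.

**Proposition 3.3.** *For every $\epsilon\in(0,1)$ and every degree bound, there are $\kappa,C,k_0$ such that, for $k\ge k_0$ and $m\ge Ck$,*
$$\left|\log\frac{Z_k(A_{\mathcal G})}{Z_k(A_\emptyset)}-\kappa m s_*\big(2\operatorname{maxcut}(\mathcal G)-|E(\mathcal G)|\big)\right|\le2\epsilon\kappa mN.$$

The construction uses $4mN$ variables, so a rank-$k$ model can hold a graph on $\Omega(n/k)$ vertices.

## 4 Marginal inference at linear rank

From here on, $k\le n$, $r=n/k$ and $L=\log(2+\beta)$.

**Theorem 4.1.** *Fix $a>0$. There is a randomized algorithm that, given $k\le n$ and a rational $A\in\mathbb S_n$, computes $\log Z_k(A)$ and all pair correlations within an additive $n^{-a}$ with probability at least $3/4$. Its running time is $n^{O((rL)^C)}$ times a polynomial in the input length.*

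The time is polynomial for fixed $r$ and $\beta$. It is quasi-polynomial when $r$ is polylogarithmic and the weights are polynomially bounded.

By (2), we need the density of $n$ quadratic functions of a Gaussian at their common mean. We first treat systems in which no direction influences many of these functions, and then reduce to that case.

### 4.1 Light systems can be integrated

A *quadratic system* is a random vector $F\in\mathbb R^n$ of the form
$$t\cdot F=\operatorname{tr}(X^\top q(t)X)-k\operatorname{tr}q(t)+\langle b(t),X\rangle+\ell(t)\cdot\xi.$$
Here $X\in\mathbb R^{n\times k}$ and $\xi\in\mathbb R^n$ are independent standard Gaussians, and $q(t)\in\mathbb S_n$, $b(t)$ and $\ell(t)$ are linear in $t$. Only the first $h$ columns of $b(t)$ may be nonzero. We normalize $F$ to have identity covariance:
$$2k\|q(t)\|_F^2+\|b(t)\|_F^2+|\ell(t)|^2=|t|^2.\tag{3}$$
Write $q_i=q(e_i)$ and $\hat F(t)=\mathbb Ee^{it\cdot F}$.

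**Definition 4.2.** *Let $C_0$ be a large constant and $\eta=H^{-C_0}$. The system is* $H$-light *if*
$$r\le H,\qquad h+1\le\eta k,\qquad\Big\|\sum_iq_i^2\Big\|\le\eta,\qquad\int|\hat F|^{1/2}\le e^{kH}.$$

**Theorem 4.3.** *Let $H$ exceed a suitable constant. The density of an $H$-light system at $0$ lies between $(2\pi)^{-n/2}e^{-k}$ and $(2\pi)^{-n/2}e^{k}$. It can be computed with relative error $n^{-a}$ in randomized polynomial time.*

Lightness does not imply a central limit theorem, and the Gaussian approximation can be off by an exponential factor. Our substitute is the following lemma.

**Lemma 4.4.** *Let $\zeta>0$ be a sufficiently small constant, $n$ be large, and $n^{1/4}\le\rho\le\sqrt n$. Let $K\subset\mathbb R^n$ be compact and convex with $\Pr(g\in K)\ge1/2$. Suppose $R$ is holomorphic, with $|R|\le\zeta\rho^2$, on the points of $\mathbb C^n$ within distance $10\rho$ of $K$. Put $\chi(t)=\chi_0(\operatorname{dist}(t,K)/\rho)$, where $\chi_0$ is a fixed smooth cutoff equal to $1$ on $[0,3]$ and $0$ on $[4,\infty)$. Then*
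$$\big|\mathbb Ee^{\chi(g)R(g)}\big|\ge\tfrac12e^{-C\zeta\rho^2},$$
*with $C$ independent of $\zeta$. Given oracles for $R$ and for the distance to $K$, this expectation can be computed with relative error $n^{-a}$ in randomized polynomial time.*

### 4.2 A few directions make the system light

Shift $A$ so that $0\preceq A\preceq\beta I$. For regularity, we add noise of size $\sigma=(n(1+\beta))^{-C}$ and work with $d=\operatorname{diag}W+\sigma\xi$. Put
$$Y=\Sigma^{-1/2}G,\qquad\mathcal A(t)=\Sigma^{1/2}\operatorname{diag}(t)\Sigma^{1/2},$$
so that $t\cdot d=\langle\mathcal A(t),YY^\top\rangle/k+\sigma t\cdot\xi$.

**Pinning** Let $E\subseteq\mathbb R^n$ have dimension $h$, and let $\theta$ be the $E\times E$ block of $YY^\top/k$. This block has a Wishart density $w(\theta)$. Let $\psi(\theta)$ be $w(\theta)$ times the conditional density of $d$ at $\mathbf 1$. We want $\int\psi$. By rotation invariance, conditioning on $\theta$ amounts to fixing the $E$-rows of $Y$ to be $\sqrt k\,[\theta^{1/2},0]$.

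**Tilting** Reweight the conditional law by $e^{y\cdot d}$, choosing $y$ so that $d$ has mean $\mathbf 1$. This $y$ exists because $d$ has full support and its moment generating function has an open domain. It is found by convex minimization.

Under the tilted law,
$$Y=\bar Y+P_c^{1/2}X,$$
where $X$ is standard Gaussian and $\bar Y$ vanishes outside the first $h$ columns. Put $P_E=\bar Y\bar Y^\top/k$ and $P=P_E+P_c$. The $E\times E$ block of $P$ is $\theta$. The matrix $P_c$ is its Schur complement, which is the largest positive semidefinite matrix below $P$ with range in $E^\perp$.

After normalizing its covariance, $d-\mathbf 1$ is a quadratic system $F_\theta$. Before normalization, $q(t)=P_c^{1/2}\mathcal A(t)P_c^{1/2}/k$.

For a positive definite matrix $M$ of any size, let $D(M)=\operatorname{tr}(M-I)-\log\det M$. Let $\mathrm{KL}_\theta$ be the relative entropy of the tilted conditional law with respect to the untilted one. The Gaussian formula for relative entropy gives
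$$\mathcal D(\theta):=D(\theta)+\tfrac2k\mathrm{KL}_\theta\ \ge\ D(P)\ \ge\ D(\theta).$$
If $p_\theta$ is the tilted density of $d$, then
$$\psi(\theta)=w(I)\,\det(\theta)^{-(h+1)/2}\,e^{-k\mathcal D(\theta)/2}\,p_\theta(\mathbf 1).\tag{4}$$

The main structural fact is that one small subspace works for all relevant $\theta$ at once.

**Lemma 4.5.** *Given $D_0\ge1$ and $1\le\nu\le n$, one can compute in time $\mathrm{poly}(n,D_0)$ a subspace $E$ of dimension $h\le4n/\nu$ with the following property. Whenever $\mathcal D(\theta)\le D_0$, the system $F_\theta$ satisfies*
$$\Big\|\sum_iq_i^2\Big\|\le\frac{h^2+CD_0^2\nu}{k}.$$

> Compute $\Sigma$ and $\Phi(A)$. Set $D_0=C_1rL$, $H=D_0^2$ and $\nu=c\eta k/D_0^2$.
> Compute $E$ by Lemma 4.5.
> **for** each $\theta$ in a fine grid with $\mathcal D(\theta)\le D_0$ **do**
> &nbsp;&nbsp;&nbsp;&nbsp;estimate $p_\theta(\mathbf 1)$ by Theorem 4.3, and evaluate $\psi(\theta)$ by (4).
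> Substitute the Riemann sum of $\psi$ for $p(\mathbf 1)$ in (2).

Algorithm 1: Computing $Z_k(A)$. Here $C_1$ is a large constant.

We describe the algorithm with exact arithmetic and exact convex minimization. On the retained grid points all condition numbers are at most $\exp(\mathrm{poly}(n,L))$, so polynomially many bits suffice.

## 5 Related work and concluding remarks

The closest work on the model is by Tang, Khoo and Ying [6]. They fix $n$, let $k\to\infty$, and identify $\Phi(A)$ as the limiting free energy. Log-determinant relaxations for marginal inference go back to Wainwright and Jordan [7].

For $k=1$, Kunisky [8] gave evidence that the threshold $\beta=1$ is optimal, and Galanis, Kalavasis and Kandiros [9] proved NP-hardness above it. Our lower bound needs a mechanism that survives at large rank. The mechanism is known in physics as order by disorder, and our gadget is modeled on Henley's [10]. Biskup, Chayes and Kivelson [11] established the effect rigorously for a planar model.

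The algorithm also draws on earlier ideas:

- Tilting to the mean before Fourier inversion follows Barvinok and Hartigan [12].
- Barvinok and Rudelson [13] used the norm of a sum of squares to control Fourier integrals of quadratic maps. Their condition corresponds to $\eta=O(1/n)$, whereas ours allows constant $\eta$ at fixed $r$ and $\beta$.
- Koehler, Lee and Risteski [14] enumerate a few outlying eigendirections of an Ising weight matrix. We make no such assumption on $A$, and obtain our directions by a regularized form of operator scaling [15].
- Lemma 4.4 combines Parisi's complex Langevin idea [16] with Barvinok's interpolation method [17].

Our results concern the relaxed model. They do not bound the distance between its correlations and those of the binary model. They also leave open the exact exponent of $n/k$, and whether polynomial time is possible at linear rank when $\beta$ grows polynomially. For MAP, a rank of order $\sqrt n$ removes the combinatorial difficulty. For marginal inference, fluctuations restore that difficulty until the rank is nearly linear.

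## A Appendix

We repeatedly use two elementary facts.

**(F1)** If $P\succeq P'\succeq0$, the singular values of $P^{1/2}MP^{1/2}$ dominate those of $P'^{1/2}MP'^{1/2}$. Indeed, $P'^{1/2}$ is $P^{1/2}$ times a contraction.

**(F2)** If $D(P)\le D$, all eigenvalues of $P$ lie in $[e^{-D-1},2D+2]$, and at most $6D$ of them are below $1/2$.

### A.1 Proof of Proposition 2.2

*Proof.* Assume $0\preceq A\preceq\beta I$. Then
$$\Sigma\succeq\Lambda^{-1},\qquad\Lambda_{ii}\ge1,\qquad\operatorname{tr}\Lambda=n+\langle A,\Sigma\rangle\le(1+\beta)n.\tag{5}$$
The characteristic function of $\operatorname{diag}W$ has modulus $\det(I+4\mathcal A(t)^2/k^2)^{-k/4}$. By (F1), this is at most $\prod_i(1+4t_i^2/(k\Lambda_{ii})^2)^{-k/4}$. Fourier inversion and the AM–GM inequality give
$$\sup p\le\big(C\sqrt k(1+\beta)\big)^n.$$
Since $c_k\ge c\sqrt k$, the upper bound follows from (2).

For the lower bound, normalize the rows of $G$ to obtain a random $X$. By data processing, its relative entropy with respect to the uniform law is at most $-\frac k2\log\det\Sigma$. For $A\succeq0$, this rounding satisfies $\mathbb E\operatorname{tr}(X^\top AX)\ge\gamma(k)\langle A,\Sigma\rangle$, where $\gamma(k)=1-O(1/k)$ [18]. The Gibbs variational principle gives $\log Z_k(A)\ge k\Phi(A)/2-C\beta n$. $\square$

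### A.2 Proof of Lemma 3.2

*Proof.* The gadget's weight matrix is $J(aa'^\top+a'a^\top)$, where $a=(1,-1,0,0)/\sqrt2$ and $a'=(0,0,1,-1)/\sqrt2$. Put
$$K=\operatorname{diag}(\lambda,\lambda,\lambda',\lambda')-J(aa'^\top+a'a^\top),\qquad\Delta=\lambda\lambda'-J^2,$$
and define
$$f_0(s,s')=\min_{K\succ0}\left\{\lambda+\lambda'-2+\frac s\lambda+\frac{s'}{\lambda'}-\frac12\log(\lambda\lambda'\Delta)\right\}.$$
The minimizer is unique and continuous in $(s,s')$. It satisfies
$$\frac s{\lambda^2}+\frac1{2\lambda}+\frac{\lambda'}{2\Delta}=1\tag{6}$$
and the symmetric equation.

As a minimum of affine functions, $f_0$ is concave, with gradient $(1/\lambda,1/\lambda')$. Equation (6) and its counterpart recover $(s,s')$ from this gradient, so the concavity is strict. At $(s_*,s_*)$ we have $\lambda=\lambda'=\beta_0$. This proves the claims about $f_0$.

Consider a $4\times k$ Gaussian matrix with column covariance $K^{-1}/k$ and row means $u/\lambda,u/\lambda,v/\lambda',v/\lambda'$. Completing the square gives
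$$z(u,v)=c_k^{-4}e^{kf_0(s,s')}\,\tilde p(\mathbf 1),$$
where $\tilde p$ is the density of the four squared row lengths. By (6), their means are $1$. Their covariance is $2\Omega/k$, where
$$\Omega=K^{-1}\circ K^{-1}+2K^{-1}\circ\mathcal N,$$
$\circ$ is the entrywise product, and $\mathcal N$ is the Gram matrix of the row means.

After centering and scaling by $\sqrt k$, their characteristic function converges to the Gaussian one. By (F1), it is dominated by $\prod_{i\le4}(1+ct_i^2/k)^{-k/4}$. Both statements are uniform over bounded $s,s'$. Hence $c_k^{-4}\tilde p(\mathbf 1)\to\det(\Omega)^{-1/2}$ uniformly.

The diagonal $2\times2$ blocks of $\Omega$ depend only on $s,s'$. Its off-diagonal block is
$$\frac{J^2}{4\Delta^2}\begin{pmatrix}1&1\\1&1\end{pmatrix}+\frac{J\,u\cdot v}{\Delta\lambda\lambda'}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
In the basis of sums and differences, $\Omega$ splits into two $2\times2$ blocks. The inner product $u\cdot v$ occurs only in the off-diagonal entry of the second, which equals $2J\,u\cdot v/(\Delta\lambda\lambda')$. Thus $\det\Omega=e^{-2f_1}(1-b\cos^2\angle(u,v))$, with $b>0$ exactly when $ss'>0$. Positive definiteness at parallel fields gives $b<1$. $\square$

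### A.3 Proofs of Proposition 3.3 and Theorem 3.1

*Proof of Proposition 3.3.* Put $f(u,v)=\log z(u,v)-k(|u|^2+|v|^2)/\beta_0$. Linearize the second summand of $A_{\mathcal G}$ by Gaussian fields $u_0,\dots,u_N\in\mathbb R^k$. This gives
$$\frac{Z_k(A_{\mathcal G})}{Z_k(A_\emptyset)}=e^{O(N)}\,\mathbb E_\mu\exp\Big(-\kappa m\sum_{jl\in E(\mathcal G)}u_j\cdot u_l\Big),\tag{7}$$
where $\mu$ has density proportional to $\exp(m\sum_{j\ge1}f(u_0,u_j))$. The prefactor is $\det(I+\beta_0\kappa\operatorname{Adj}(\mathcal G)/2k)^{k/2}$.

Let $\delta(u,v)$ be the distance from $v$ to the two points $\pm\sqrt{s_*}\,u/|u|$. Let $f^*$ be the value that Lemma 3.2 gives for $f$ at parallel fields with $s=s'=s_*$, omitting the $o(1)$. There are constants $c_1,R>0$ such that, for every $\tau>0$ and $k\ge k_0(\tau)$,
$$f(u,v)\le f^*+\tau-c_1\delta(u,v)^2-\frac{k(s+s'-R)_+}{4\beta_0}.\tag{8}$$
We check this in three regions:

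- For $s+s'\ge R$, use $\log z\le2k(|u|+|v|+J)$, with $R$ large.
- For $(s,s')$ near $(s_*,s_*)$, the angular term of Lemma 3.2 falls short of its maximum by at least $\frac b2(1-\cos^2\angle(u,v))$. Also $\delta^2$ is close to $2s_*(1-|\cos\angle(u,v)|)$.
- In the remaining bounded region, uniqueness of the maximizer gives a loss of order $k$.

Lemma 3.2 also gives $f\ge f^*-\tau$ when $|s-s_*|,|s'-s_*|\le\tau'/k$ and $\angle(u,v)\le\tau'$, for a small $\tau'=\tau'(\tau)$. The set on which all pairs $(u_0,u_j)$ meet these conditions has volume at least $(c_\tau/k)^{k(N+1)/2}$. The last term of (8) bounds the corresponding integral over all fields by $(C/k)^{k(N+1)/2}$. Writing $\delta_j=\delta(u_0,u_j)$, we obtain
$$\mathbb E_\mu\,e^{c_1m\sum_j\delta_j^2}\le e^{2\tau mN+C_\tau kN}\le e^{3\tau mN}\tag{9}$$
once $m/k$ exceeds a constant depending on $\tau$.

Let $\varsigma_j\in\{\pm1\}$ indicate which of the two points is nearer to $u_j$. Since degrees are bounded,
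$$\Big|\sum_{jl\in E(\mathcal G)}(u_j\cdot u_l-s_*\varsigma_j\varsigma_l)\Big|\le\epsilon N+\frac C\epsilon\sum_j\delta_j^2.$$
Choose $\kappa\le c_1\epsilon/C$ and $\tau=\kappa\epsilon/10$. Then (7) and (9) give the required upper bound.

For the lower bound, note that $z(u,-v)=z(u,v)$: negate $y_1,y_2$ and exchange them. Under $\mu$, the signs are therefore uniform and independent of the $\delta_j$. By (9) and Markov's inequality, $\sum_j\delta_j^2\le4\tau N/c_1$ with probability at least $1/2$. With probability at least $2^{-N-1}$, this holds and the signs form a maximum cut. Restricting (7) to this event proves the lower bound. The factors $e^{O(N)}$ are absorbed because $m$ is large. $\square$

*Proof of Theorem 3.1.* By [19, 20], a 3SAT formula of size $s$ can be mapped in polynomial time to a bounded-degree graph on $N\le s\operatorname{polylog}s$ vertices, whose maximum cut to within $\epsilon_0N$ determines satisfiability. Here $\epsilon_0>0$ is a constant. Apply Proposition 3.3 with a constant $\epsilon\ll\epsilon_0s_*$.

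Choose $n$ with $n/k(n)\ge CN$, put $m=\lfloor n/4N\rfloor$, and pad with isolated variables. Padding changes neither the partition function nor the bound on the width. Estimates of $\log Z_k(A_{\mathcal G})$ and $\log Z_k(A_\emptyset)$ within $\epsilon\kappa n/8$ then decide satisfiability.

In case (a), $n=N^{O(1)}$ suffices. In case (b), $n=\exp(O(N^{1/(1+\epsilon)}))=2^{o(s)}$ suffices, with $\epsilon$ as in the theorem. $\square$

### A.4 Proof of Lemma 4.4

*Proof.* Write $R=R_1+iR_2$, where $R_1(z)=(R(z)+\overline{R(\bar z)})/2$. Both $R_1$ and $R_2$ are holomorphic, real on $\mathbb R^n$, and bounded by $\zeta\rho^2$. Define
$$R_\lambda=R_1+\lambda R_2,\qquad I(\lambda)=\mathbb Ee^{\chi(g)R_\lambda(g)}.$$
We want $I(i)$.

For $|\lambda|\le10$, Cauchy's estimates give $|\nabla R_\lambda|\le C\zeta\rho$ and $\|\nabla^2R_\lambda\|\le C\zeta$ within distance $8\rho$ of $K$. The gradient of $\operatorname{dist}(\cdot,K)$ is locally $C/\rho$-Lipschitz wherever $\chi$ varies. So for small $\zeta$, the gradient of $\chi R_\lambda$ is bounded by $\rho/2$ and is $\frac12$-Lipschitz. For real $\lambda$, the measure $\pi_\lambda\propto e^{\chi R_\lambda-|t|^2/2}$ is therefore $\frac12$-strongly log-concave.

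Let $O_s$ be a stationary Ornstein–Uhlenbeck process. For real $\lambda$, the Langevin diffusion of $\pi_\lambda$ started at $O_0$ is $O_s+v_s$, where
$$\dot v_s=-v_s+\nabla(\chi R_\lambda)(O_s+v_s),\qquad v_0=0.$$
In particular, $|v_s|\le\rho/2$. Synchronous coupling contracts at rate $1/2$. At time $T=\rho^2$, it follows that
$$(\log I)'(\lambda)=\mathbb E\big[(\chi R_2)(O_T+v_T)\big]+O(e^{-c\rho^2})\qquad(\lambda\in[-1,1]).$$

Let $\mathcal E$ be the event that $\operatorname{dist}(O_s,K)\le2\rho$ for all $s\le T$. At each fixed time, Gaussian concentration gives distance at most $\rho$ with probability at least $1-e^{-\rho^2/2}$. A union bound over times spaced by $n^{-2}$, with the usual bound on increments, gives $\Pr(\mathcal E^c)\le e^{-c\rho^2}$.

On $\mathcal E$ we have $\chi=1$ along the path, and so
$$\dot v_s=-v_s+\nabla R_\lambda(O_s+v_s).$$
This equation also has a solution for complex $|\lambda|<10$. The solution satisfies $|v_s|\le\rho/2$ and is holomorphic in $\lambda$. Hence
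$$\Psi(\lambda)=\log I(0)+\int_0^\lambda\mathbb E\big[\mathbf 1_{\mathcal E}\,R_2(O_T+v_T(\lambda'))\big]\,d\lambda'$$
is holomorphic on that disc, with $|\Psi|\le C\zeta\rho^2$.

The function $Ie^{-\Psi}-1$ is $O(e^{-c\rho^2})$ on $[-1,1]$, and it is at most $2e^{C\zeta\rho^2}$ on the disc. These constants do not depend on $\zeta$. Let $\omega>0$ be the harmonic measure of $[-1,1]$ at $i$ in the slit disc. The two-constants theorem bounds the function at $i$ by $Ce^{-\omega c\rho^2+C\zeta\rho^2}$. For small $\zeta$, therefore,
$$I(i)=e^{\Psi(i)}\big(1+O(e^{-c'\rho^2})\big).$$
This proves the lower bound.

To compute $\Psi(i)$, interpolate $\Psi$ at $j+1$ equally spaced points of $[-1,1]$. Hermite's formula on $|\lambda|=9$ bounds the interpolation error at $i$ by $Cn(\sqrt2/8)^j$. The Lagrange weights at $i$ have total modulus at most $C^j$. Thus $j=O(\log n)$ suffices, and the values at the nodes are needed only to inverse polynomial accuracy. Up to exponentially small errors, these values are logarithms of log-concave integrals, which can be computed by [5]. $\square$

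### A.5 Proof of Theorem 4.3

*Proof.* Put $\varepsilon=H^{-10}$ and $\rho=c_0\sqrt{k/r}$, for a small constant $c_0$. Since $k\ge1/\eta$, we have $\rho\ge n^{1/4}$. By taking $C_0$ large, any quantity of the form $H^{O(1)}\eta^{\Omega(1)}$ can be made much smaller than $\varepsilon$.

**A uniform estimate** Let $M=\sum q_i^2$. By (3), $\operatorname{tr}M\le r$. Hence $\mathbb E\operatorname{tr}q(g)^4\le3\operatorname{tr}M^2\le3\eta r$, and
$$\mathbb E\|q(g)\|\le\omega:=2(\eta r)^{1/4}.$$
We claim that, for a standard Gaussian $n\times j$ matrix $U$ with $j\le k$,
$$\mathbb E\sup_{|t|\le1}\Big|\|q(t)U\|_F^2-j\|q(t)\|_F^2\Big|\le Cr\sqrt\omega.\tag{10}$$
The argument is a two-scale form of the chaining in [22].

The dual Sudakov inequality [21] covers the Euclidean unit ball by $\exp(C(\mathbb E\|g\|_*/x)^2)$ balls of radius $x$ in any seminorm $\|\cdot\|_*$. So there are $e^{C\omega k}$ points $t_0$ in the unit ball such that each $t$ in the ball has $\|q(t-t_0)\|\le\sqrt{\omega/k}$ for one of them.

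The expression in (10) is a quadratic form in $t$, so it suffices to bound it on a Euclidean $\frac14$-net of size $9^n$. Bernstein's inequality for Gaussian quadratic forms gives
$$\mathbb E\max_{i\le m}|g^\top M_ig-\operatorname{tr}M_i|\le C\max_i\big(\|M_i\|_F\sqrt{\log2m}+\|M_i\|\log2m\big).$$
Apply this first to the $e^{C\omega k}$ matrices $q(t_0)^2\otimes I_j$, whose Frobenius and operator norms are at most $k^{-1/2}$ and $k^{-1}$. Apply it next to the $9^n$ matrices $(q(t)^2-q(t_0)^2)\otimes I_j$, whose norms are at most $2\sqrt{\omega/k}$ and $2\sqrt\omega/k$. Adding the bounds proves (10).

**The main region** Define the seminorm
$$N(t)=\|q(t)\|+\sup_{|s|\le1}\|q(s)b(t)\|_F\le2|t|/\sqrt k.$$
The matrix $b(g)$ is Gaussian, is supported on $h$ columns, and has covariance at most the identity. Jensen's inequality and (10) with $j=h$ therefore give $\mathbb EN(g)\le\varepsilon/8$. The symmetric convex set
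$$K=\{t:N(t)\le\varepsilon,\ |t|\le8\sqrt n\}$$
satisfies $\Pr(2g\in K)\ge1/2$. Distances to $K$ can be computed by semidefinite programming.

Put $Q_t=(q(t)\otimes I_k)\oplus0$, $B_t=(b(t),\ell(t))$ and $\mathcal R_t=(I-2iQ_t)^{-1}$. Then
$$\log\hat F(t)=-\tfrac12\log\det(I-2iQ_t)-i\operatorname{tr}Q_t-\tfrac12B_t^\top\mathcal R_tB_t.$$
At a complex point $z$, with $\mathcal R=\mathcal R_z$, its second derivative in directions $s,u$ is
$$-2\operatorname{tr}(\mathcal RQ_s\mathcal RQ_u)-(B_s+2iQ_s\mathcal RB_z)^\top\mathcal R\,(B_u+2iQ_u\mathcal RB_z).$$
Let $R(z)=\log\hat F(z)+z^\top z/2$, and extend $N$ by $N(z)=N(\operatorname{Re}z)+N(\operatorname{Im}z)$.

Within distance $10\rho$ of $K$ we have $|z|\le9\sqrt n$ and $\sqrt rN(z)\le Cc_0$. There $\|\mathcal R-I\|\le CN(z)$. For unit $s$,
$$|Q_s\mathcal RB_z|\le|Q_sB_z|+\|Q_s\|\,\|\mathcal R-I\|\,|B_z|\le C\sqrt rN(z).$$
Together with (3), this gives $\|\nabla^2R(z)\|\le C\sqrt rN(z)$. Both $R$ and $\nabla R$ vanish at $0$. Integrating from $0$ to the nearest point of $K$, and then on to $z$, yields
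$$|R(z)|\le C\varepsilon r^{3/2}k+C\varepsilon r\sqrt k\,\rho+Cc_0\rho^2\le\zeta\rho^2.$$
The last step holds for small $c_0$ and large $H$. So Lemma 4.4 applies.

**The remaining region** We next show that
$$(2\pi)^{-n/2}\int_{\operatorname{dist}(t,K)>\rho}|\hat F(t)|\,dt\le e^{-\rho^2/10}.\tag{11}$$
The modulus is
$$|\hat F(t)|=\det(I+4Q_t^2)^{-1/4}\exp\big(-\tfrac12B_t^\top(I+4Q_t^2)^{-1}B_t\big).$$
By lightness, points where $|\hat F|\le e^{-4kH}$ contribute at most $e^{-kH}$. At all other points, $1+4\|q(t)\|^2\le e^{16H}$. Since
$$-\log|\hat F(t)|\ge\frac{|t|^2}{2(1+4\|q(t)\|^2)},$$
these points satisfy $|t|^2\le8kHe^{16H}$. We may therefore insert the factor $e^{-\tau|t|^2/2}$, where $\tau=e^{-CH}$, at a multiplicative cost of $e^{\varepsilon k}$.

Let $U$ be standard Gaussian with $\lfloor k/2\rfloor$ columns. Define the linear map $J_Ut=(2q(t)U+b(t),\ell(t))$, dropping the unused zero columns of $b(t)$. Gaussian integration gives
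$$|\hat F(t)|\le\mathbb Ee^{-|J_Ut|^2/2}.$$
Expand $|J_Ut|^2$. Apply (10) with $j=\lfloor k/2\rfloor$ to its quadratic term, and with $j=h$ to its cross term. This shows that $\mathbb E\|J_U^\top J_U-I\|\le\varepsilon/2$.

Let $x$ be the Frobenius distance from $U$ to the set where $\|J_U^\top J_U-I\|\le\varepsilon$. Gaussian concentration gives $\Pr(x>y)\le e^{-y^2/2}$. Moving $U$ by $x$ changes $J_U$ by at most $2\sqrt\eta\,x$ in Frobenius norm, and by at most $2x/\sqrt k$ in operator norm.

By Mirsky's inequality, the singular values $\sigma_j$ of $J_U$ satisfy
$$\sum_j(1-\sigma_j)_+\le\varepsilon n+2\sqrt{\eta n}\,x.$$
Also $-\frac12\log(\sigma_j^2+\tau)\le CH(1-\sigma_j)_+$. Consequently
$$\mathbb E\det(J_U^\top J_U+\tau I)^{-1}\le e^{CH\varepsilon n+CH^2\eta n}\le e^{CH^{-8}k}.$$

If $x\le\sqrt k/8$, every $\sigma_j$ is at least $1/2$. A centered Gaussian with precision $J_U^\top J_U+\tau I$ then has covariance at most $4I$. By Anderson's inequality and Gaussian concentration, it lies farther than $\rho$ from $K$ with probability at most $e^{-\rho^2/8}$. The event $x>\sqrt k/8$ has probability at most $e^{-k/128}$. Integrating in $t$ and applying Cauchy–Schwarz bounds the left side of (11) by
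$$e^{-kH}+e^{CH^{-8}k}\big(e^{-\rho^2/8}+e^{-k/256}\big).$$
This proves (11).

**Conclusion** By Fourier inversion and (11), the density at $0$, multiplied by $(2\pi)^{n/2}$, differs from $\mathbb Ee^{\chi R}$ by at most $e^{-\rho^2/10}+e^{\zeta\rho^2-\rho^2/2}$. For small $\zeta$, this is exponentially smaller than the lower bound in Lemma 4.4. Both assertions follow. $\square$

### A.6 Proof of Lemma 4.5

For quadratic forms $\alpha\ge0$ and $\Gamma>0$, let $\operatorname{tr}_\Gamma\alpha$ be the sum of $\alpha$ over a $\Gamma$-orthonormal basis. Suppose $\alpha\le\Gamma$ everywhere, and suppose $\alpha\le\alpha'$ and $\Gamma\ge c\Gamma'$ on a subspace of codimension $j$. Choosing a basis adapted to that subspace gives
$$\operatorname{tr}_\Gamma\alpha\le j+c^{-1}\operatorname{tr}_{\Gamma'}\alpha'.\tag{12}$$

*Proof.* Put $\tau=e^{-2D_0-2}$ and
$$\Gamma_P(t)=\|P^{1/2}\mathcal A(t)P^{1/2}\|_F^2,\qquad\Gamma^+_P=\Gamma_P+\tau\Gamma_I.$$
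The form $\Gamma_P$ is monotone in $P$. Define $M(P)\succeq0$ by
$$u^\top M(P)u=\operatorname{tr}_{\Gamma_P^+}\big(t\mapsto|P^{1/2}\mathcal A(t)P^{1/2}u|^2\big).$$
Then $\operatorname{tr}M(P)\le n$.

**Finding the subspace** Consider
$$f(P)=\nu(\log\det P-\operatorname{tr}P)-\tfrac12\log\det\Gamma_P^+,$$
where the last determinant is taken relative to $\Gamma_I$. We have $\sup f-f(I)=O(nD_0)$. For a unit vector $u$, move along $P^{1/2}(I+suu^\top)P^{1/2}$. The derivative of $f$ at $s=0$ is
$$u^\top\big(\nu(I-P)-M(P)\big)u,$$
and the second derivative is $O(n)$ for $|s|\le1/4$.

Start at $P=I$. While $\|\nu(I-P)-M(P)\|>\nu/4$, a step of size $c/n$ along an extreme eigenvector increases $f$ by $\Omega(1/n)$. After $O(n^2D_0)$ steps we therefore reach $P_*$ with
$$\|\nu(I-P_*)-M(P_*)\|\le\nu/4.$$
It follows that $P_*\preceq2I$ and $M(P_*)\preceq2\nu I$.

Let $E$ be spanned by the eigenvectors of $P_*$ with eigenvalue below $1/2$. Each such unit vector has $u^\top M(P_*)u\ge\nu/4$. Hence $h\le4n/\nu$.

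**Comparing the forms** Fix $\theta$ with $\mathcal D(\theta)\le D_0$, and let $P=P_E+P_c$ be its tilted second moment. Write $\Gamma_*=\Gamma^+_{P_*}$ and $\mathcal A_*(t)=P_*^{1/2}\mathcal A(t)P_*^{1/2}$.

Let $U$ be spanned by the eigenvectors of $P$ with eigenvalue below $1/2$, and let $\Pi$ project onto $P_*^{1/2}U$. By (F2), $\Pi$ has rank at most $6D_0$. The matrix $P_*^{1/2}(I-\Pi)P_*^{1/2}$ annihilates $U$ and is at most $2I$, so it is at most $4P$. Also $\Gamma_P\ge\tau\Gamma_I$ by (F2). Therefore
$$17\,\Gamma_P(t)\ge\Gamma_*(t)-2\|\mathcal A_*(t)\Pi\|_F^2.$$
The form $\|\mathcal A_*(t)\Pi\|_F^2$ has $\Gamma_*$-trace at most $12D_0\nu$. It is thus at most $\Gamma_*/4$ on a subspace of codimension at most $48D_0\nu$. On that subspace, $\Gamma_P\ge\Gamma_*/34$.

Under the tilted law,
$$\Gamma(t):=\tfrac k2\operatorname{Var}(t\cdot d)=\Gamma_P(t)-\Gamma_{P_E}(t)+\tfrac k2\sigma^2|t|^2.$$
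The form $\Gamma_{P_E}$ vanishes on a subspace of codimension at most $h^2$. So $\Gamma\ge\Gamma_*/34$ on a subspace of codimension at most $h^2+48D_0\nu$.

For a unit vector $v$, put $\alpha(t)=|P_c^{1/2}\mathcal A(t)P_c^{1/2}v|^2$. Then $\alpha\le\Gamma_{P_c}\le\Gamma$. Since $P_c$ has range in $E^\perp$, (F2) gives $P_c\preceq(4D_0+4)P_*$. Hence, for some unit vector $u$ independent of $t$,
$$\alpha(t)\le(4D_0+4)^2|\mathcal A_*(t)u|^2.$$
Now (12) and $M(P_*)\preceq2\nu I$ give $\operatorname{tr}_\Gamma\alpha\le h^2+CD_0^2\nu$. Finally, for the normalized system,
$$v^\top\Big(\sum_iq_i^2\Big)v=\frac{\operatorname{tr}_\Gamma\alpha}{2k}.\qquad\square$$

### A.7 Proof of Theorem 4.1

*Proof.* With the parameters of Algorithm 1, $h=H^{O(1)}$. We may assume $k\ge(H\log n)^{C_2}$ for a large constant $C_2$. Otherwise $n=rk\le H^{O(1)}$, and direct quadrature of (1) takes time $\exp(H^{O(1)})$.

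**The noise is harmless** For $u\in\mathbb R^n_{>0}$, polar coordinates give
$$p(u)\propto\prod_iu_i^{k/2-1}\;\mathbb E\exp\Big(-\tfrac k2\big\langle\Sigma^{-1},\operatorname{diag}(\sqrt u)XX^\top\operatorname{diag}(\sqrt u)\big\rangle\Big),$$
where $X$ has uniform unit rows. By (5), $\log p$ is $\mathrm{poly}(n,\beta)$-Lipschitz on $[\frac12,\frac32]^n$. Section A.1 gives $\sup p\le e^{C(1+\beta)n}p(\mathbf 1)$. For $\sigma=(n(1+\beta))^{-C}$ with $C$ large, it follows that
$$\int\psi=\mathbb E\,p(\mathbf 1-\sigma\xi)=\big(1+O(n^{-a-1})\big)p(\mathbf 1).$$

**A bound for every pinning** Let $\hat d_\theta$ be the characteristic function of $d$ under the tilted law. By (F2) and the maximality of the Schur complement, $P_c\succeq\frac12(I-\Pi)$ for a projection $\Pi$ of rank $j\le h+6\mathcal D(\theta)$.

Apply (F1), interlacing of singular values, and (5). The singular values of $2q(t)$ dominate the numbers $|t_i|/(k\Lambda_{ii})$ after the largest $2j$ of these are removed. Hence
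$$|\hat d_\theta(t)|^{1/2}\le e^{-\sigma^2|t|^2/4}\max_{|T|\le2j}\ \prod_{i\notin T}\Big(1+\frac{t_i^2}{k^2\Lambda_{ii}^2}\Big)^{-k/8}.$$
Replace the maximum by a sum. Integrate the coordinates in $T$ against the Gaussian factor, and the others against the product. This gives
$$\int|\hat d_\theta|^{1/2}\le k^{n/2}\exp\big(CnL+C(h+\mathcal D(\theta))\log(n/\sigma)\big).\tag{13}$$
The right side also bounds $p_\theta(\mathbf 1)$. Since $-\log\det\theta\le\mathcal D(\theta)+h$, equation (4) and our lower bound on $k$ yield
$$\psi(\theta)\le w(I)\,k^{n/2}\,e^{CnL-k\mathcal D(\theta)/4}.\tag{14}$$
The constant in (14) does not depend on $C_1$.

**Retained systems are light** Suppose $\mathcal D(\theta)\le D_0$. Lemma 4.5 and the choice of $\nu$ give $\|\sum q_i^2\|\le\eta$. Each $d_i$ has variance at most $2\|P\|^2/k+\sigma^2\le CD_0^2/k$. By Hadamard's inequality, normalizing the covariance multiplies the integral in (13) by at most $(CD_0^2/k)^{n/2}$. The result is at most $e^{kH}$. Thus $F_\theta$ is $H$-light.

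At $\theta=I$ no tilt is needed, and each $d_i$ has variance at most $3/k$. Theorem 4.3 gives
$$\psi(I)\ge w(I)\,k^{n/2}e^{-Cn}.\tag{15}$$

**Quadrature** The conditional density of $d$ at $\mathbf 1$ is $(2\pi\sigma^2)^{-n/2}\mathbb Ee^{-V}$, where $V=|\operatorname{diag}W-\mathbf 1|^2/2\sigma^2$. Here $V$ is a function of $\theta$ and the unpinned Gaussian rows.

On $\{D(\theta)\le D_0+1\}$, the map $\theta\mapsto\theta^{1/2}$ is $e^{O(D_0)}$-Lipschitz. Also $\|G\|_F^2\le\mathrm{poly}(n)(1+V)$. With $\Xi=(n/\sigma)^Ce^{CD_0}$, we therefore have
$$|\nabla_\theta V|\le\Xi(1+V),\qquad\mathbb EV\le\Xi.$$
Since $\mathbb E[Ve^{-V}]\le\mathbb EV\cdot\mathbb Ee^{-V}$, the function $\log\psi$ is $O(\Xi^2)$-Lipschitz on this region.

A grid of mesh $n^{-C}\Xi^{-2}$ thus approximates the integral over each cell with relative error $O(n^{-a-1})$. The Lipschitz bound and (15) also give
$$\int\psi\ge w(I)\,k^{n/2}e^{-Cn}.$$

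Compare this with (14). We have $\mathcal D(\theta)\ge D(\theta)\ge\frac12\operatorname{tr}\theta-h$, and so $\int e^{-\mathcal D(\theta)}d\theta\le e^{O(h^2\log(h+2))}\le e^n$. For large $C_1$, the region $\mathcal D(\theta)\ge D_0-1$ therefore carries at most an $e^{-n}$ fraction of $\int\psi$. The same estimates cover the discarded grid points with $D(\theta)\le D_0$.

The number of grid points examined is
$$\exp\big(O(h^2(D_0+\log(n/\sigma)))\big)=n^{O((rL)^C)}.$$
Apply Theorem 4.3 with exponent $a+1$ at each retained point, taking medians so that all estimates succeed with high probability. Equation (2) then gives $\log Z_k(A)$ to the required accuracy.

**Correlations** For $i\ne j$, the derivative of $\log Z_k(A+s(e_ie_j^\top+e_je_i^\top))$ at $s=0$ is $k\,\mathbb E[X_i\cdot X_j]$. The second derivative is at most $k^2$ for every $s$. Finite differences, computed with a larger accuracy exponent, give all pair correlations. $\square$
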